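# The number of projections of the LP-Newton method for Gaussian linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LP-Newton method solves a linear programming problem by successive projections, either to a zonotope or to a convex cone. Kitahara, Mizuno and Shi bound the number of projections by the number of faces of the cone. They expect the cone to beat the zonotope because it has fewer faces.

In this paper, we determine the number of projections up to an additive constant when the $m\times n$ constraint matrix and the objective vector are standard Gaussian. The right-hand side comes from a fixed point whose distances to the bounds are of order one, and $m/n$ stays away from 1. With probability $1-O(1/n)$, the zonotope method finds the exact optimum with $\log_2(\log n/\log(2n/m))+O(1)$ projections. If $m/n$ also stays away from $1/2$ from above, the cone method needs $\log_2\log n+O(1)$ projections from any start at least a constant times $n$ above the optimal value. On that same problem, with redundant upper bounds equal to $n$, the zonotope method needs at most $O(\log^* n)$ more.

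**Keywords:** Linear programming, LP-Newton method, average-case analysis, Gordon's theorem

## 1 Introduction

The LP-Newton method reduces a linear programming problem (LP) to a sequence of nearest point problems. Fujishige et al. [4] introduce it for bounded variables, where the nearest points are taken in a zonotope. Kitahara, Mizuno and Shi [6] adapt it to the standard form, where they are taken in a convex cone. As in [6], we call the two algorithms LPB-Newton method and LPS-Newton method.

The bound in [6] on the number of projections is the number of faces of the cone, which can be exponential. That paper closes with the expectation that LPS-Newton method uses fewer projections, since its set has far fewer faces. Later bounds depend on the bit size of the data: Kitahara and Sukegawa [7] give one for a bisection variant, and Li, Matsuno and Shi [8] give one for a row-polar variant. We know of no average-case analysis of the number of projections.

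We ask how many projections the two algorithms use on a typical problem, and whether the number of faces matters. We take Gaussian $A$ and $c$, and put $b=A\hat x$ for a fixed point $\hat x$, in the spirit of Todd's models [12]. Under the assumptions of Section 2.2, we prove upper and lower bounds which agree up to an additive constant (Theorem 2). Both algorithms need $\log_2\log n+O(1)$ projections when $m$ is proportional to $n$. LPB-Newton method needs only $O(1)$ when $m\le n^{1-\epsilon}$. When the two are run on the same standard form problem, the ratio of their counts tends to 1. So in this model the smaller number of faces gives no first-order advantage.

The reason is that Gaussian data hide the faces. For any closed convex set of variables which satisfies a condition on its Gaussian width, the iteration converges quadratically with absolute constants, down to the level of the random fluctuations (Theorem 1). For the sets in Theorem 2, a constant number of further projections then gives the exact optimum.

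Our main tool is Gordon's comparison theorem [5], in the form given by Thrampoulidis, Oymak and Hassibi [11]. It is a standard way to find the optimal value of a random LP; see Stojnic [9]. Chandrasekher, Pananjady and Thrampoulidis [2] use it to obtain convergence rates of iterative algorithms which draw new data at every step. Here the data are drawn once, and exact termination requires control of the slope of a random function at its root. The estimate of reduced costs in Lemma 6 follows the leave-one-out idea of Beier and Vöcking [1].

We count projections only. A single projection by Wolfe's algorithm can take exponential time in the worst case [3].

## 2 Random LP, convex set, and distance function

### 2.1 The two algorithms and Newton's method

We consider the problem

$$\max\ c^Tx\quad\text{subject to}\quad Ax=b,\quad l\le x\le u,\tag{1}$$

where $A\in\Re^{m\times n}$ and $u_j=\infty$ is allowed. Let $\bar A$ be $A$ with the additional last row $c^T$, and let $e$ be the last unit vector of $\Re^{m+1}$. For a feasible point $\hat x$, put

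$$d_j^-=\hat x_j-l_j,\qquad d_j^+=u_j-\hat x_j,\qquad X=\prod_{j=1}^n[-d_j^-,d_j^+],\qquad \bar C=\bar AX .$$

The set $\bar C$ is a translate of the zonotope of [4] if $u$ is finite, and of the cone of [6] if $l=0$ and $u=\infty$. We subtract $c^T\hat x$ from all objective values. Then the optimal value is $v=\max\{\gamma\mid\gamma e\in\bar C\}$, and both algorithms take the following form.

**LP-Newton method**

**Step 1:** Take $\gamma_0\ge v$ and set $k=0$.

**Step 2:** Find the point $(\tilde z,\zeta)\in\Re^m\times\Re$ of $\bar C$ nearest to $\gamma_ke$. If $\tilde z=0$, stop; then $\zeta=v$.

**Step 3:** Set $\gamma_{k+1}=\zeta-\|\tilde z\|^2/(\gamma_k-\zeta)$, increase $k$ by one and return to Step 2.

In LPS-Newton method $\gamma_0$ is an input. In LPB-Newton method $\gamma_0=\max_{x\in X}c^Tx$. If $k$ is the first index with $\gamma_k=v$, the number of projections is $k$ or $k+1$.

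The iteration makes sense for any closed convex set $X\ni0$, with $\bar C$ the closure of $\bar AX$. Extensions of this kind to conic programs are studied in [10]. Define the signed distance

$$f(\gamma)=\sup_{\|p\|=1}\ \inf_{x\in X}\ p^T(\gamma e-\bar Ax).$$

When $v$ is finite, $f$ is convex and 1-Lipschitz, and $v$ is its largest zero. The function $f_+=\max\{f,0\}$ is the distance from $\gamma e$ to $\bar C$.

Let $\gamma>v$, let $z$ be the nearest point, and let $p$ be the unit vector in the direction $\gamma e-z$. Then $f'(\gamma)=p^Te>0$, and Step 3 is the Newton step

$$T(\gamma)=\gamma-\frac{f(\gamma)}{f'(\gamma)}=\frac{p^Tz}{p^Te}.\tag{2}$$

### 2.2 Random LP and Gordon's theorem

From now on, the entries of $\bar A$ are independent standard normal variables. The data $l,u,\hat x$ are fixed, and $b=A\hat x$. We fix $\epsilon\in(0,1/4]$ and study three cases.

- **(S)** $l=0$, $u=\infty$, $\epsilon\le\hat x_j\le1/\epsilon$ for all $j$, and $(1/2+\epsilon)n\le m\le(1-\epsilon)n$. We run LPS-Newton method from any $\gamma_0\ge v+\epsilon n$.
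- **(M)** The data are as in (S), except that $u_j=n$ for all $j$. We run LPB-Newton method.
- **(B)** $\epsilon\le d_j^-,d_j^+\le1/\epsilon$ for all $j$, and $1\le m\le(1-\epsilon)n$. We run LPB-Newton method.

The threshold $1/2$ in (S) is natural. For $m\le(1/2-\epsilon)n$ the problem is unbounded with high probability, by Wendel's theorem [14].

Implied constants depend only on $\epsilon$ unless stated otherwise, and $n$ is large. Logarithms without a base are natural. The number of times that the logarithm must be applied to bring $n$ below 1 is $\log^*n$.

We use the following theorem ([5]; [11]). Let $G$, $g$, $h$ have independent standard normal entries, let $S,S'$ be compact sets, and let $\psi$ be continuous. Then for every $a\in\Re$,

$$\Pr\Big[\min_{x\in S}\max_{p\in S'}\big(p^TGx+\psi(x,p)\big)<a\Big]\le2\Pr\Big[\min_{x\in S}\max_{p\in S'}\big(\|x\|\,g^Tp+\|p\|\,h^Tx+\psi(x,p)\big)\le a\Big].\tag{3}$$

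Let $g\in\Re^{m+1}$ and $h\in\Re^n$ be such vectors, and define

$$\Phi(\gamma)=\inf_{x\in X}\Big(\big\|\gamma e+\|x\|g\big\|-h^Tx\Big).$$

**Lemma 1** *For every closed convex set $X\ni0$ and all $\gamma,a\in\Re$,*

$$\Pr[f(\gamma)>a]\le2\Pr[\Phi(\gamma)\ge a],\qquad\Pr[f_+(\gamma)<a]\le2\Pr[\Phi(\gamma)\le a].$$

**Proof:** Let $X_R=\{x\in X\mid\|x\|\le R\}$, and let $\Phi_R$ be the corresponding infimum. It decreases to $\Phi$ as $R\to\infty$. We use freely that signs of $\bar A$, $g$, $h$ can be changed.

We have $\|\gamma e-\bar Ax\|=\max_{\|p\|=1}p^T(\gamma e-\bar Ax)$. So (3) gives

$$\Pr\Big[\min_{x\in X_R}\|\gamma e-\bar Ax\|<a\Big]\le2\Pr[\Phi_R(\gamma)\le a].$$

Letting $R\to\infty$ proves the second inequality.

Next, $-f(\gamma)\ge\min_{\|p\|=1}\max_{x\in X_R}(p^T\bar Ax-\gamma p^Te)$. Apply (3) with the roles of $x$ and $p$ exchanged. The resulting min-max is at least the max-min, which has the distribution of $-\Phi_R(\gamma)$. Hence $\Pr[f(\gamma)>a]\le2\Pr[\Phi_R(\gamma)\ge a]$, and we let $R\to\infty$ again. ■

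We also use Gaussian concentration, Bernstein's inequality and the bound on the least singular value of a Gaussian matrix; see [13]. Put $\tau=10\sqrt{\log n}$, and call an event *likely* if it fails with probability $O(n^{-4})$. A 1-Lipschitz function of a standard Gaussian vector is within $\tau/3$ of its mean except with probability $2n^{-5}$. Applying this to $g_{m+1}$ and to the norm of $(g_1,\dots,g_m)$, we see that it is likely that

$$\Big|\,\|\gamma e+\rho g\|-\sqrt{\gamma^2+m\rho^2}\,\Big|\le\tau\rho\qquad\text{for all }\gamma\in\Re,\ \rho\ge0.\tag{4}$$

## 3 The number of projections

### 3.1 Proof of the quadratic convergence

Given numbers $\gamma_*>0$ and $\alpha\in(0,1]$, we put $\mu=1-\alpha^2$ and use the normalization

$$\gamma=(1+\xi)\gamma_*,\qquad\phi(\xi)=\frac{f(\gamma)}{\alpha\gamma_*},\qquad\Delta(\gamma)=\frac{\gamma-v}{\gamma_*}.$$

The step (2) is also the Newton step for $\phi$. The next two lemmas are deterministic.

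**Lemma 2** *Let $0<\eta\le1/64$ and $M\ge1$. Assume that*

$$\phi(\xi)\le\xi+\mu\xi^2+\eta\quad(-\tfrac12\le\xi\le2M),\qquad\phi_+(\xi)\ge\xi-\eta\quad(0\le\xi\le M).\tag{5}$$

*Then $|v/\gamma_*-1|\le2\eta$, and $f'(\gamma)\ge\alpha/2$ for all $\gamma>v$. For $v<\gamma\le(1+M)\gamma_*$ we have*

$$\Delta(T(\gamma))\le\frac{\theta}{\max\{1,\theta+1/2\}}\,\Delta(\gamma),\qquad\text{where }\ \theta=4\mu\Delta(\gamma)+9\sqrt\eta .\tag{6}$$

**Proof:** By (5), $\phi(-2\eta)<0$, and $\phi(\xi)>0$ for $\eta<\xi\le M$. So the largest zero $\xi^*$ of $\phi$ lies in $(-2\eta,\eta]$. By convexity, the right derivative of $\phi$ at $\xi^*$ is at least

$$\frac{-\phi(-\sqrt\eta)}{\xi^*+\sqrt\eta}\ge\frac{\sqrt\eta-2\eta}{\sqrt\eta+\eta}\ge1-3\sqrt\eta\ge\frac12 .$$

This gives the bound on $f'$. It also gives $\phi(\xi)\ge(1-3\sqrt\eta)\Delta$ for $\Delta=\xi-\xi^*>0$.

Put $\xi_1=\max\{\xi,\sqrt\eta\}$, so that $\xi_1\le\Delta+\sqrt\eta$. Then

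$$\phi'(\xi)\le\frac{\phi(2\xi_1)-\phi(\xi_1)}{\xi_1}\le1+4\mu\xi_1+\frac{2\eta}{\xi_1}\le1+4\mu\Delta+6\sqrt\eta .$$

Thus the new gap $\Delta-\phi(\xi)/\phi'(\xi)$ is at most $\theta\Delta/(1+4\mu\Delta+6\sqrt\eta)$, which implies (6). ■

**Lemma 3** *In addition to the assumptions of Lemma 2, suppose that for some $\delta\in(0,1]$,*

$$\phi_+(\xi)\ge\xi+\delta\mu\xi^2-\eta\qquad(0\le\xi\le1).\tag{7}$$

*Let $\xi>0$ and $\bar\xi=\min\{\xi,1\}$ satisfy $\delta^2\mu\bar\xi^2\ge16\eta$. Then $\phi(\xi)>0$, and the Newton step from $\xi$ leads to a point $\xi'\ge\alpha\delta^2\mu\bar\xi^2/8$.*

**Proof:** Since $\bar\xi\ge16\eta$, $\phi$ is positive on $[\bar\xi,\infty)$. There the function $\chi(\xi)=\xi\phi'(\xi)-\phi(\xi)$ is nondecreasing, by convexity. With $\lambda=\delta/2$, convexity, (5) and (7) give

$$(1-\lambda)\chi(\bar\xi)\ge\lambda\phi(\bar\xi)-\phi(\lambda\bar\xi)\ge\frac{\delta^2\mu\bar\xi^2}{4}-2\eta\ge\frac{\delta^2\mu\bar\xi^2}{8}.$$

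Finally, $\xi'=\chi(\xi)/\phi'(\xi)$ and $\phi'\le1/\alpha$. ■

The quadratic term in (5) will come from the following inequality. For $w>0$, $\gamma_*=\alpha w$ and $\xi\ge-1/2$,

$$\sqrt{\gamma^2+\mu w^2}-w\le\alpha\gamma_*(\xi+\mu\xi^2).\tag{13a}$$

Indeed, $\gamma^2+\mu w^2=w^2\big((1+\alpha^2\xi)^2+\alpha^2\mu\xi^2\big)$ and $1+\alpha^2\xi\ge1/2$.

Now we treat an arbitrary closed convex set $X\ni0$. Its local Gaussian width is $w(\rho)=\mathrm E\,\omega(\rho,h)$, where

$$\omega(\rho,h)=\max\{h^Tx\mid x\in X,\ \|x\|\le\rho\}.$$

**Theorem 1** *Suppose that $w(\rho)^2-m\rho^2$ attains a positive maximum $\gamma_*^2$ at $\rho=\rho_*$. Put*

$$\alpha=\frac{\gamma_*}{w(\rho_*)},\qquad\eta=\frac{200}{\alpha^2}\sqrt{\frac{\log n}{m}},$$

*and suppose that $\eta\le1/64$. Then, with probability $1-O(1/n)$, we have $|v/\gamma_*-1|\le2\eta$, and (6) holds for all $\gamma\in(v,2\gamma_*]$. The implied constant is absolute.*

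**Proof:** We verify (5) with $M=1$. Write $w_*=w(\rho_*)$, so that $m\rho_*^2=\mu w_*^2$. Note that $m\le n$, since $w(\rho)\le\rho\sqrt n$.

Take in $\Phi$ a point attaining $\omega(\rho_*,h)$. By (4) and concentration, it is likely that

$$\Phi(\gamma)\le\sqrt{\gamma^2+\mu w_*^2}-w_*+2\tau\rho_* .$$

By (13a), this gives $\Phi(\gamma)/(\alpha\gamma_*)\le\xi+\mu\xi^2+\eta/10$ for $\xi\ge-1/2$.

For the lower bound, note that $\omega(\rho,h)/\rho$ is nonincreasing in $\rho$ and 1-Lipschitz in $h$. Its mean is continuous, with values in $[0,\sqrt n]$. Apply concentration to the limit $\rho\to0$ and at the at most $\sqrt n$ radii where the mean has dropped by an integer. By monotonicity, it is likely that $\omega(\rho,h)\le w(\rho)+\tau\rho$ for all $\rho$.

The concave function $w$ lies below $\sqrt{\gamma_*^2+m\rho^2}$ and touches it at $\rho_*$. So it lies below the tangent there, that is, $w(\rho)\le\alpha\gamma_*+\sqrt{\mu m}\,\rho$. Put $\beta=\sqrt\mu+2\tau/\sqrt m$. Then

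$$1-\beta^2\ge\alpha^2-6\tau/\sqrt m=\alpha^2(1-0.3\eta),\qquad\sqrt{\gamma^2+m\rho^2}\ge\sqrt{1-\beta^2}\,\gamma+\beta\sqrt m\,\rho .$$

Together with (4), this gives $\Phi(\gamma)\ge(1-0.3\eta)\alpha\gamma-\alpha\gamma_*$ for $\gamma\ge0$. Hence $\Phi(\gamma)/(\alpha\gamma_*)\ge\xi-0.6\eta$ for $0\le\xi\le1$.

Lemma 1 transfers both estimates to $\phi$ on a grid of spacing $1/n$ in $[-1/2,2]$. Since $\phi$ is $(1/\alpha)$-Lipschitz, (5) follows, and Lemma 2 applies. ■

By (6), from any $\gamma_0\in(v,2\gamma_*]$ the gap $\Delta$ falls below $3\sqrt\eta$ within $\log_2\log(1/\eta)+O(1)$ projections. Each later projection multiplies it by at most $21\sqrt\eta$. These constants do not depend on $X$. For example, if $X$ lies in the ball of radius $R$ about the origin and $w(R)\ge2R\sqrt m$, then $\alpha^2\ge3/4$.

### 3.2 A description of the distance function

We return to the cases (S), (M) and (B). For the lower bound, and to cover small $m$, we need the shape of $f$ more exactly.

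Let $Z$ be a standard normal variable. For $t>0$, let $Z_j$ be the point of $[-d_j^-/t,\ d_j^+/t]$ nearest to $Z$. Define

$$q(t)=\frac1n\sum_j\Pr[Z_j=Z],\qquad s(t)=\frac1n\sum_j\mathrm E[Z_j^2],\qquad r(t)=\frac1n\sum_j\mathrm E[Z_j^2;\,Z_j\ne Z].$$

Integration by parts gives $\mathrm E[ZZ_j]=\Pr[Z_j=Z]$. Differentiating under the expectation, we obtain

$$(tq)'=s-r,\qquad s'=-2r/t.\tag{8}$$

Evaluating $\mathrm E[Z_j(Z-Z_j)]$ gives

$$nt(q-s)=\sum_j\Big(d_j^-\,\mathrm E(Z-d_j^-/t)_++d_j^+\,\mathrm E(Z-d_j^+/t)_+\Big),\tag{9}$$

where terms with $d_j^+=\infty$ are omitted.

The function $q$ decreases strictly from 1 to a limit smaller than $m/n$. Let $t_*$ solve $q(t_*)=m/n$. For $t\ge t_*$ we have $s(t)<m/n$, and we define

$$\alpha(t)=\sqrt{1-\frac nm\,s(t)},\qquad\gamma(t)=mt\,\alpha(t),\qquad F(\gamma(t))=mt-nt\,q(t).\tag{10}$$

From now on $\alpha=\alpha(t_*)$, $\gamma_*=\gamma(t_*)$ and $\mu=1-\alpha^2$. Since $\alpha(t)$ increases, (10) defines a function $F$ on $[\gamma_*,\infty)$ with $F(\gamma_*)=0$.

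**Lemma 4** *We have $t_*=\Theta(n/m)$, $\alpha=\Omega(1)$, $\gamma_*=\Theta(n)$ and $\mu=\Theta(m/n)$. The function $F$ is convex, $F'(\gamma(t))=\alpha(t)$, and $F''=\Omega(m/n^2)$ on $[\gamma_*,2\gamma_*]$.*

**Proof:** We have $\Pr[|Z|\le\epsilon/t_*]\le q(t_*)=m/n\le1-\epsilon$. This gives first $t_*=\Omega(1)$, and then $t_*=\Omega(n/m)$. Conversely, $q(t)=O(1/t)$ in (B), and $q(t)\le1/2+O(1/t)$ in (S) and (M). So $t_*=O(n/m)$.

For $t\ge t_*$, the lower endpoints alone give $r(t)=\Omega(t^{-2})$ and, by (9), $q(t)-s(t)=\Omega(1/t)$. Therefore

$$\alpha^2=\frac nm\big(q(t_*)-s(t_*)\big)=\Omega(1),\qquad\gamma_*=\Theta(n).$$

In (B) we have $r(t)\le s(t)\le(\epsilon t)^{-2}$. In (S) and (M) we have $r(t_*)\le s(t_*)\le1$. In all cases $\mu=ns(t_*)/m=\Theta(m/n)$.

From (8),

$$\frac{d}{dt}F(\gamma(t))=m\alpha(t)^2+nr,\qquad\alpha'(t)=\frac{nr}{mt\,\alpha(t)},\qquad\gamma'(t)=\frac{m\alpha(t)^2+nr}{\alpha(t)}.$$

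Hence

$$F'(\gamma(t))=\alpha(t),\qquad F''(\gamma(t))=\frac{nr}{mt\,(m\alpha(t)^2+nr)}.$$

If $\gamma(t)\le2\gamma_*$, then $t\le2t_*$. Since $nr\le ns<m$, we get $F''=\Omega(n/(m^2t_*^3))=\Omega(m/n^2)$. ■

The next lemma shows that $F$ approximates the random function $f$. Put $\eta_0=\sqrt{(\log n)/n}$.

**Lemma 5** *Fix $M\ge1$. Let $\Gamma=(1+2M)\gamma_*$ in (S) and (B), and $\Gamma=2n^2$ in (M). With probability $1-O(1/n)$,*

$$|f_+(\gamma)-F(\gamma)|=O(\eta_0\gamma)\qquad(\gamma_*\le\gamma\le\Gamma),\tag{11}$$

*and (5) and (7) hold with $\eta=O(\eta_0)$ and $\delta=\Omega(1)$. The constants may depend on $M$, except for the one in (11) in case (M).*

**Proof:** Fix $t\ge t_*$ with $\gamma(t)\le\Gamma$. Put $\lambda=\gamma(t)/n$ and $\rho=t\sqrt{ns(t)}$. Then $\lambda=\Omega(1)$ and $\lambda\le t$.

In (B) we have $\lambda=\Theta(1)$ and $s(t)=\Theta(t^{-2})$. In (S) and (M) we have $t=\Theta(\lambda)=O(n)$ and $d_j^+\ge n/2$, so $s(t)=\Theta(1)$. Thus $\rho=\Theta(\lambda\sqrt n)$ in all cases.

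Let $x_t$ be the point of $X$ nearest to $th$. Its coordinates are independent and have absolute value $O(\lambda(1+|h_j|))$. By Bernstein's inequality applied to $h^Tx_t$ and $\|x_t\|^2$, it is likely that

$$h^Tx_t=nt\,q(t)+O(\lambda\tau\sqrt n),\qquad\|x_t\|=\rho+O(\lambda\tau).\tag{12}$$

Taking $x=x_t$ in $\Phi$ and using (4), we get for every $\gamma$

$$\Phi(\gamma)\le\sqrt{\gamma^2+m\rho^2}-nt\,q(t)+O(\lambda\tau\sqrt n).\tag{13b}$$

For $\gamma=\gamma(t)$ the square root equals $mt$, so the right-hand side is $F(\gamma)+O(\eta_0\gamma)$.

Next we bound $\Phi(\gamma(t))$ from below. It suffices to consider points with $\|x\|=O(\lambda\sqrt n)$. This is clear in (B). In (S) and (M), every $x\in X$ satisfies $h^Tx\le\|h_+\|\,\|x\|+\|h\|\,\|\hat x\|$, where $h_+$ is the positive part of $h$. It is likely that $\|h_+\|\le\sqrt{n/2}+\tau$ and $\|h\|\le2\sqrt n$. By (4), the expression minimized in $\Phi$ is then at least $\Omega(\sqrt n)\|x\|-O(n)$. For $\|x\|$ beyond a constant multiple of $\lambda\sqrt n$, this exceeds $\gamma(t)\ge F(\gamma(t))$.

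For the remaining points we use $(th-x_t)^T(x-x_t)\le0$ and $m(1-\alpha(t)^2)=\rho^2/t^2$. With the Cauchy–Schwarz inequality, they give

$$h^Tx\le h^Tx_t+\frac{\|x_t\|}{t}\big(\|x\|-\|x_t\|\big),\qquad\sqrt{\gamma(t)^2+m\|x\|^2}\ge\alpha(t)\gamma(t)+\frac\rho t\,\|x\|.$$

We subtract, and use (4), (12) and $\lambda\le t$. This yields

$$\Phi(\gamma(t))\ge\alpha(t)\gamma(t)+\frac{\rho^2}t-nt\,q(t)-O(\lambda\tau\sqrt n)=F(\gamma(t))-O(\eta_0\gamma(t)).$$

Lemma 1 transfers these estimates to $f$ on a grid of spacing 1, which has $O(n^2)$ points. Both $f$ and $F$ are 1-Lipschitz, so (11) follows. By Lemma 4, (11) implies (7) and the second part of (5).

For the first part of (5), use (13b) with $t=t_*$. In this case $nt_*q(t_*)=w$ and $m\rho^2=\mu w^2$ for $w=mt_*$. We apply (13a) and transfer the estimate to $f$ in the same way. ■

### 3.3 Proof of the exact termination

The approximation (11) cannot see individual facets. The next lemma shows that the optimal facet is nevertheless not too small.

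**Lemma 6** *With probability $1-O(1/n)$ the following holds. If $v\le n^2$, then $T(\gamma)=v$ for all $\gamma$ with $v<\gamma<(1+n^{-10})v$.*

**Proof:** It is likely that the least singular value of $\bar A$ is $\Omega(\sqrt n)$ and that each column $\bar a_j$ of $\bar A$ has norm at most $n$. Then $\bar C$ contains the unit ball. So its gauge

$$\psi(z)=\inf\{\lambda>0\mid z\in\lambda\bar C\}$$

is convex and 1-Lipschitz.

First we show that the subgradients of $\psi$ are almost constant near $e$. Fix such a set $\bar C$. Let $g$ be an independent standard Gaussian vector, put $\sigma=n^{-8}$, and for each unit coordinate vector $e_i$ let

$$D_i=\psi(g+\sigma e_i)+\psi(g-\sigma e_i)-2\psi(g)\ge0 .$$

The integral of $D_i$ over the $i$-th coordinate of $g$ is $\sigma^2$ times the total change of slope along that line. It is therefore at most $2\sigma^2$, and $\mathrm ED_i\le\sigma^2$. So with probability $1-O(1/n)$ we have $\sum_iD_i\le n^2\sigma^2$ and $\|g\|\le2\sqrt n$.

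Subtract from $\psi$ a supporting affine function at $g$. The difference is convex and nonnegative. It is at most $n^2\sigma^2$ at the points $g\pm\sigma e_i$, and hence on their convex hull. So at points within $\ell_1$-distance $\sigma/2$ of $g$, its subgradients have coordinates of absolute value at most $2n^2\sigma$.

Subgradients of $\psi$ do not change along rays, and the distribution of $\bar C$ is invariant under rotations. We may therefore replace $g/\|g\|$ by $e$. We conclude that, with probability $1-O(1/n)$,

$$\text{any two subgradients of $\psi$ at points within distance $n^{-10}$ of $e$ differ by less than $n^{-5}$.}\tag{14}$$

Next we bound the reduced costs of $\max\{c^Tx\mid Ax=0,\ x\in X\}$. Almost surely, any $m$ columns of $A$ are independent. Every basic solution $x_B=-A_B^{-1}A_Nx_N$ is almost surely nondegenerate, because $x_N\ne0$ and so $x_B$ has a density. Let $x^*$ be an optimal basic solution, with nonbasic set $N$. The dual solution $y^*$ is unique, and it is determined by $A_B^Ty^*=c_B$.

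For an index $j$ and a finite endpoint of its interval, consider the LP in which $x_j$ is fixed at that endpoint. If this LP has a unique dual solution $y$, then $y$ does not depend on $c_j$. Hence $|c_j-(A^Ty)_j|\le n^{-2}$ has probability at most $n^{-2}$. For $j\in N$ and the endpoint $x_j^*$, complementary slackness gives $y=y^*$. A union bound shows that, with probability at least $1-2/n$,

$$|c_j-(A^Ty^*)_j|>n^{-2}\qquad(j\in N).\tag{15}$$

Now assume (14), (15) and $v\le n^2$, and put $\pi^*=(-y^*,1)/v$. For $x\in X$ we have $(\pi^*)^T\bar Ax\le1$, with equality when $x_N=x_N^*$. So $\pi^*$ is a subgradient of $\psi$ at $e$. By (15), $|\bar a_j^T\pi^*|>n^{-4}$ for $j\in N$.

Let $\|z-e\|\le n^{-10}$, and let $\pi$ be a subgradient of $\psi$ at $z$. Then $\psi(z)\ge1/v-n^{-10}>0$. Moreover $z/\psi(z)=\bar Ax$ for a point $x$ which maximizes $\pi^T\bar Ax$ over $X$. By (14), $\bar a_j^T\pi$ has the sign of $\bar a_j^T\pi^*$ for each $j\in N$. Hence $x_N=x_N^*$, and so $\psi(z)=(\pi^*)^Tz$.

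Thus $\bar C$ lies in the half-space $\{z\mid(\pi^*)^Tz\le1\}$ and coincides with it within distance $vn^{-10}$ of $ve$. For $\gamma$ as in the statement, the projection of $\gamma e$ to this half-space lies in that neighborhood. It is therefore also the projection to $\bar C$, and (2) gives $T(\gamma)=v$. ■

**Theorem 2** *Under the assumptions of Section 2.2, each of the following holds with probability $1-O(1/n)$.*

1. *In case (S), for every $\gamma_0\ge v+\epsilon n$, LPS-Newton method finds an optimal solution with $\log_2\log n+O(1)$ projections.*
2. *In case (M), the upper bounds are redundant. LPB-Newton method finds an optimal solution with at least $\log_2\log n-O(1)$ and at most $\log_2\log n+O(\log^*n)$ projections.*
3. *In case (B), LPB-Newton method finds an optimal solution with $\Lambda+O(1)$ projections, where*
$$\Lambda=\log_2\frac{\log n}{\log(2n/m)}.$$

*In 1 and 3, the term $O(1)$ is bounded from above and from below.*

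**Proof:** In (S) and (M) we have $\Lambda=\log_2\log n+O(1)$, so we can treat the three cases together. We work on the events of Lemmas 5 and 6, with a constant $M$ chosen below, and on finitely many further likely events. By Lemmas 2 and 4, $v=\Theta(n)$ and $\alpha/2\le f'\le1$ on $(v,\infty)$. Hence

$$T(\gamma)-v\le(1-\alpha/2)(\gamma-v)\qquad(\gamma>v).\tag{16}$$

*Redundancy in (M).* Apply (3) to $A$, with $S$ the set of nonnegative unit vectors and $S'$ the unit sphere. It is likely that

$$\|Ax\|\ge\big(\sqrt m-\sqrt{n/2}-\tau\big)\|x\|\qquad\text{for all }x\ge0 .$$

It is also likely that $\|\bar A\hat x\|=O(n)$. So every $x\ge0$ with $Ax=b$ has norm $O(\sqrt n)$, which is less than $n$.

*Reaching $\gamma=O(n)$.* In (B), $\gamma_0\le\|c\|_1/\epsilon=O(n)$.

In (S), every supporting hyperplane of $\bar C$ passes through the apex $-\bar A\hat x$. So (2) gives $\gamma_1\le2\|\bar A\hat x\|/\alpha=O(n)$, whatever $\gamma_0$ is.

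In (M), $\gamma_0\le n\|c\|_1\le n^2$. Let $2\gamma_*\le\gamma\le n^2$. By (11) and the convexity of $f$ and $F$,

$$\frac\alpha2\,T(\gamma)\le\gamma f'(\gamma)-f(\gamma)\le f(2\gamma)-2f(\gamma)\le2\gamma F'(2\gamma)-F(2\gamma)+O(\eta_0\gamma).$$

Choose $t=O(\gamma/n)$ with $\gamma(t)=2\gamma$. By (10) and (9),

$$2\gamma F'(2\gamma)-F(2\gamma)=nt(q-s)\le O(n)+n^2\exp\big(-n^2/(8t^2)\big).$$

So, as long as $\gamma_k\ge2\gamma_*$, the numbers $y_k=\gamma_k/n^2$ satisfy

$$y_{k+1}=O\Big(1/n+\eta_0y_k+\exp\big(-\Omega(y_k^{-2})\big)\Big).$$

By (16), $y_k$ falls below any given constant in $O(1)$ steps. From then on $y_{k+1}\le\max\{\exp(-1/y_k),\,n^{-1/3}\}$, so $y_k\le n^{-1/3}$ after $O(\log^*n)$ steps. Two more steps give $y_k=O(1/n)$.

None of these bounds $O(n)$ on $\gamma$ depends on $M$. We choose $M$ so that they are at most $(1+M)\gamma_*$.

*Upper bound.* Put $z_k=8\mu\Delta(\gamma_k)$. By (16) and $\mu=O(m/n)$, after $O(1)$ further steps we have $z_k\le m/(2n)$. By (6), $z_{k+1}\le z_k^2$ as long as $z_k\ge18\sqrt\eta$. Since $(m/(2n))^{2^\Lambda}=1/n$, this phase lasts at most $\Lambda+O(1)$ steps.

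Afterwards, (6) shows that each step multiplies $\Delta$ by at most $18\sqrt\eta\le n^{-1/5}$. So after $O(1)$ more steps Lemma 6 applies, and the algorithm reaches $v$.

*Lower bound.* We may assume that $m\ge n^{2/3}$, since otherwise $\Lambda\le\log_23$. We claim that the normalized starting point satisfies $\xi_0=\Omega(m/n)$.

In (S) this follows from $\gamma_0\ge v+\epsilon n$. In (M) it follows from $\gamma_0\ge(n/2)\sum_j(c_j)_+=\Omega(n^2)$. In (B), $\gamma_0=\max_{x\in X}c^Tx$ is an $O(\sqrt n)$-Lipschitz function of $c$, and its mean is at least $\mathrm E[h^Tx_{t_*}]=mt_*=\gamma_*/\alpha$. So

$$\xi_0\ge1/\alpha-1-O(\eta_0)\ge\mu/2-O(\eta_0)=\Omega(m/n).$$

Now put $z'_k=\alpha\delta^2\mu\min\{\xi_k,1\}/8$. If $z'_k\ge n^{-1/5}$, then

$$\delta^2\mu\min\{\xi_k,1\}^2\ge(z'_k)^2\ge16\eta .$$

Lemma 3 then gives $\gamma_k>v$ and $z'_{k+1}\ge(z'_k)^2$. By the claim, $\log(1/z'_0)=O(\log(2n/m))$. Hence $\gamma_k>v$ whenever $2^k\log(1/z'_0)\le(\log n)/5$, which includes all $k\le\Lambda-O(1)$. ■

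### 3.4 A comparison of the two algorithms

Theorem 2 allows the following comparison in the Gaussian model.

- **Faces:** In (S), the cone has at most $2^n$ faces. In (M), the generators are in general position, so the zonotope has $2\binom nk\sum_{i\le m-k}\binom{n-k-1}{i}$ faces of dimension $k$. For $k=\lfloor\epsilon n\rfloor$ this exceeds $2^n$ by an exponential factor.

- **The same problem:** With high probability, (S) and (M) have the same feasible set. The two numbers of projections differ by $O(\log^*n)$, and their ratio tends to 1 in probability.

- **Few equations:** In (B) with $m\le n^{1-\epsilon}$, LPB-Newton method uses $O(1)$ projections, although the zonotope has $2\binom nm$ facets.

## 4 Conclusion

In this paper, we determine the number of projections of LPS-Newton method and LPB-Newton method up to an additive constant in the Gaussian models (S) and (B). We also show that the two numbers agree to first order on the same standard form problem. They are governed by the curvature of the deterministic function $F$ in (10), and the exact identification of the optimal facet adds only a constant.

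We have not optimized the constants, and our proofs use the Gaussian distribution in an essential way. It remains open whether the same counts hold for other independent entries, what happens near $m=n/2$ and $m=n$, and how LPS-Newton method behaves when a bounded problem is put in standard form by slack variables.

## References

[1] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* 35 (2006) 855–881.

[2] K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis, Sharp global convergence guarantees for iterative nonconvex optimization with random data, *The Annals of Statistics* 51 (2023) 179–210.

[3] Y. Disser and N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680 (2026).

[4] S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann, Zonotopes and the LP-Newton method, *Optimization and Engineering* 10 (2009) 193–205.

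[5] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\Re^n$, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, Springer (1988) 84–106.

[6] T. Kitahara, S. Mizuno and J. Shi, The LP-Newton method for standard form linear programming problems, Technical Report 2013-1, Department of Industrial Engineering and Management, Tokyo Institute of Technology (2013).

[7] T. Kitahara and N. Sukegawa, A simple projection algorithm for linear programming problems, *Algorithmica* 81 (2019) 167–178.

[8] Y. Li, Y. Matsuno and J. Shi, Row-polar LP-Newton for linear programming with corral repair, arXiv:2609.13755 (2026).

[9] M. Stojnic, Exact objectives of random linear programs and mean widths of random polyhedrons, arXiv preprint (2024).

[10] M. Tanaka and T. Okuno, Extension of the LP-Newton method to conic programming problems via semi-infinite representation, *Numerical Algorithms* 86 (2021) 1285–1302.

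[11] C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *Proceedings of the 28th Conference on Learning Theory* (2015) 1683–1709.

[12] M. J. Todd, Probabilistic models for linear programming, *Mathematics of Operations Research* 16 (1991) 671–693.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[14] J. G. Wendel, A problem in geometric probability, *Mathematica Scandinavica* 11 (1962) 109–111.
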